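\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Law of Large Numbers\\ for the Stochastic Approximation Cut Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut distributions protect one module of a Bayesian model from errors in another, but they are hard to sample. Liu and Goudie introduced the Stochastic Approximation Cut algorithm (SACut) for this task and derived a weak law of large numbers from a general theorem on adaptive Markov chains. We give a direct proof. The test function is centred conditionally on the first parameter and divided by the probability of acceptance. The result solves the relevant Poisson equation explicitly, and one martingale estimate then gives almost sure convergence. The same estimate proves the consistency of the auxiliary chain, which the original proof takes from the literature, under an explicit mixing condition. Under this condition the naive form of SACut also satisfies a strong law, and its limit is the exact cut distribution.
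\end{abstract}

\section{Introduction}

A Bayesian model is often assembled from modules that are not equally trustworthy. Suppose that data $Z$ depend on a parameter $\varphi$ through a reliable model, while data $Y$ depend on $(\theta,\varphi)$ through a doubtful one. To keep $Y$ from influencing the estimate of $\varphi$, one can base inference on the cut distribution
\[
p_{cut}(\theta,\varphi)=p(\theta|Y,\varphi)\,p(\varphi|Z),
\qquad
p(\theta|Y,\varphi)=\frac{p(Y|\theta,\varphi)p(\theta)}{p(Y|\varphi)} .
\]
The unknown function $p(Y|\varphi)$ rules out a direct Metropolis--Hastings sampler, and alternating updates of the two parameters generally have the wrong limit \citep{Plummer}.

\citet{LG} proposed SACut, building on the adaptive exchange algorithm of \citet{AEX}. An auxiliary chain estimates $p(\theta|Y,\varphi)$ by Stochastic Approximation Monte Carlo \citep{SAMC}, and a main chain draws $\theta$ from a histogram of this estimate. Their main result, Theorem~2, is a weak law of large numbers for the main chain. Its proof begins with the consistency of the auxiliary estimate, taken from Lemma~3.1 of \citet{AEX}. Five lemmas then compare the main chain with two infeasible samplers, construct a stationary law for each frozen kernel, and establish diminishing adaptation and simultaneous ergodicity. Theorem~3.2 of \citet{AEX} completes the argument.

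Laws of large numbers for adaptive chains can also be obtained from martingales and the Poisson equation \citep{BMP,AM}; see \citet{LV} for a streamlined account. \citet{FMP} allow the stationary law to vary. Closest to our setting, \citet{ALR} prove a strong law for a different sampler that is also fed by an auxiliary chain. These arguments solve a Poisson equation for every frozen kernel, and then bound the solutions and their variation along the run.

In this article we keep the martingale decomposition, but show that the main chain of SACut needs no analysis of frozen kernels. Its $\varphi$-component is an ordinary Metropolis--Hastings chain, and $\theta$ is drawn afresh at each acceptance. For a conditionally centred test function, the limiting Poisson equation is therefore solved by multiplying by the mean holding time, a weight familiar from \citet{DR}. Lemma~\ref{lem:mart} and the half-page proof of Theorem~\ref{thm} replace the five lemmas and the general adaptive theorem.

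So that no adaptive convergence result is left as a citation, we also prove the consistency of the auxiliary estimate (Lemmas~\ref{lem:stab} and~\ref{lem:cons}). For this we only need the auxiliary weights to stay bounded, not to converge. The algorithm of \citet{AEX} stabilizes its weights by truncation \citep[see][Section~2.4]{PH}, a step that SACut omits. \citet{WL} prove stability without truncation by showing that visits restore a small weight. We use this idea too, but with a shortest-path argument, because their assumption of a proposal density bounded below on the whole space excludes the moves used here.

\section{Main Result}
\label{sec:main}

Let $\Theta\times\Phi$ be the support of $p_{cut}$, and let $\mu$ denote Lebesgue measure. As in the proofs of Lemmas~3 and~4 of \citet{LG}, the support is understood as the set where the density is positive.

\begin{assumption}\label{a1}
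The sets $\Theta$ and $\Phi$ are compact, and $p_{cut}$ is continuous on $\Theta\times\Phi$.
\end{assumption}

Put $g(\theta,\varphi)=p(Y|\theta,\varphi)p(\theta)$. For fixed $\varphi$ this is a constant multiple of $p_{cut}(\cdot,\varphi)$, so it is bounded away from $0$ and $\infty$. We now describe the two chains and the limit to be proved.

\subsection{The Auxiliary Chain}

Fix $\varphi_0^{(1)},\dots,\varphi_0^{(m)}\in\Phi$ and write $g_i=g(\cdot,\varphi_0^{(i)})$. We call $i$ the level. For $w\in(0,\infty)^m$, let $\pi_w$ be the law on $\Theta\times\{1,\dots,m\}$ with density proportional to $g_i(\theta)/w^{(i)}$. Let $K_w$ be the Metropolis--Hastings kernel for $\pi_w$ that proposes a new $\theta$ from $q_1$ with probability $p_{mix}\in(0,1)$, and otherwise proposes a new level from $q_2$.

Starting from $w_0=(1,\dots,1)$, iteration $n$ draws $X_n=(\tilde\theta_n,I_n)$ from $K_{w_{n-1}}(X_{n-1},\cdot)$ and sets
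\begin{equation}\label{eq:w}
\log w_n^{(i)}=\log w_{n-1}^{(i)}+\xi_n\big(\ind{I_n=i}-m^{-1}\big),
\qquad \xi_n=\frac{n_0}{\max(n_0,n)},
\end{equation}
where $n_0>0$ is fixed. The law $P(\cdot|Y,\varphi)$ with density $p(\theta|Y,\varphi)$ is estimated by
\begin{equation}\label{eq:Pstar}
P_n^*(\cdot|Y,\varphi)=
\frac{\sum_{j=1}^n w_{j-1}^{(I_j)}\rho_\varphi(X_j)\,\delta_{\tilde\theta_j}}
{\sum_{j=1}^n w_{j-1}^{(I_j)}\rho_\varphi(X_j)},
\qquad \rho_\varphi(\theta,i)=\frac{g(\theta,\varphi)}{g_i(\theta)} .
\end{equation}

\subsection{Stochastic Approximation Cut Algorithm}

Rounding to $\kappa$ decimal places divides $\Theta$ into cells $\Theta_1,\dots,\Theta_{R_\kappa}$. We use only that they form a finite Borel partition, with positive volumes as the algorithm requires. For $\theta\in\Theta_r$, define
\begin{equation}\label{eq:hist}
p_n^{(\kappa)}(\theta|Y,\varphi)=
\frac{P_n^*(\Theta_r|Y,\varphi)+(nR_\kappa)^{-1}}{(1+n^{-1})\,\mu(\Theta_r)},
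\qquad
p^{(\kappa)}(\theta|Y,\varphi)=\frac{P(\Theta_r|Y,\varphi)}{\mu(\Theta_r)} .
\end{equation}
After the $n$th auxiliary step, the main chain proposes $\varphi'\sim q(\cdot|\varphi_{n-1})$. It accepts with probability $\alpha(\varphi'|\varphi_{n-1})$, where
\[
\alpha(\varphi'|\varphi)=\min\left\{1,\frac{p(\varphi'|Z)q(\varphi|\varphi')}{p(\varphi|Z)q(\varphi'|\varphi)}\right\}.
\]
On acceptance it sets $\varphi_n=\varphi'$ and draws $\theta_n\sim p_n^{(\kappa)}(\cdot|Y,\varphi')$. On rejection both coordinates stay where they are. The \emph{naive} algorithm is the same, except that $\theta_n$ is drawn from $P_n^*(\cdot|Y,\varphi')$. All starting points are arbitrary.

Let $P_{cut}^{(\kappa)}$ be the law with density $p^{(\kappa)}(\theta|Y,\varphi)p(\varphi|Z)$. Theorem~2 of \citet{LG} states that, for bounded measurable $f$, the SACut samples satisfy
\begin{equation}\label{eq:lln}
\frac1N\sum_{n=1}^N f(\theta_n,\varphi_n)\longrightarrow\int_{\Theta\times\Phi} f\,dP_{cut}^{(\kappa)}
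\end{equation}
in probability. We prove that \eqref{eq:lln} holds almost surely.

\section{Convergence Properties}

We use two textbook facts about time-homogeneous Markov chains. Irreducible means that every set of positive target probability can be reached from every state.
\begin{itemize}
\item[(F1)] For an irreducible Metropolis--Hastings chain with a proposal density, the averages of a bounded measurable function converge almost surely to its target mean, from every starting point (\citealp[Corollary~2]{Tierney}; \citealp[Theorem~17.1.7]{MT}).
\item[(F2)] Suppose that a kernel $L$ has invariant law $\pi$ and that $L^s(x,\cdot)\ge\beta\nu$ for all $x$, where $\nu$ is a probability measure. Then $\|L^tG-\pi(G)\|_\infty\le2\|G\|_\infty(1-\beta)^{\lfloor t/s\rfloor}$ for bounded measurable $G$ \citep[Theorem~16.2.4]{MT}.
\end{itemize}
All of the adaptation is handled by the following standard estimate. The three lemmas of this section are proved in the appendix.

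\begin{lemma}[Vanishing Drift]\label{lem:mart}
Let $(V_n)$ be adapted to a filtration $(\mathcal F_n)$ and bounded by a constant. Define its drift by $D_n=\E(V_{n+1}-V_n|\mathcal F_n)$. Almost surely, $\sum_n\xi_nD_n$ converges and $N^{-1}\sum_{n=1}^ND_n\to0$.
\end{lemma}

\subsection{Convergence of the Auxiliary Estimate}

The only property of the auxiliary chain needed for \eqref{eq:lln} is
\begin{equation}\label{eq:C}
P_n^*(\Theta_r|Y,\varphi)\xrightarrow{\text{a.s.}}P(\Theta_r|Y,\varphi)
\qquad\text{for each fixed $r$ and $\varphi$.}
\end{equation}
\citet{LG} work throughout from a stronger statement, their equation~(6), which is uniform in $\varphi$ and covers every Borel set. A reader who grants that statement can go directly to Section~\ref{sec:mainchain}. It tacitly requires the auxiliary proposals to explore the space, and Section~\ref{sec:ex} shows that \eqref{eq:lln} can fail otherwise. We make the requirement explicit through the lazy kernels $L_w=(\mathrm{Id}+K_w)/2$.

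\begin{assumption}\label{a2}
There are an integer $s\ge1$, a number $\beta>0$ and a probability measure $\nu$ such that $L_{w_0}^s(x,\cdot)\ge\beta\nu$ for all $x$.
\end{assumption}

This is Doeblin's condition for a single non-adaptive kernel. When $q_1$ is continuous, it follows from irreducibility alone (Section~\ref{sec:usual}).

\begin{lemma}[Stability]\label{lem:stab}
Under Assumptions~\ref{a1} and~\ref{a2}, $\sup_{n,i}|\log w_n^{(i)}|<\infty$ almost surely.
\end{lemma}

\begin{lemma}[Consistency]\label{lem:cons}
Under Assumptions~\ref{a1} and~\ref{a2}, for each $\varphi\in\Phi$ and each bounded measurable $u$ on $\Theta$,
\[
\int u(\theta)\,P_n^*(d\theta|Y,\varphi)\xrightarrow{\text{a.s.}}\int u(\theta)\,P(d\theta|Y,\varphi).
\]
In particular, \eqref{eq:C} holds.
\end{lemma}

\subsection{Convergence of the Main Chain}
\label{sec:mainchain}

\begin{assumption}\label{a3}
The densities $p(\varphi|Z)$ and $q(\varphi'|\varphi)$ are continuous on $\Phi$ and $\Phi\times\Phi$, and the Metropolis--Hastings chain that they define is irreducible.
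\end{assumption}

The hypotheses of Theorem~2 of \citet{LG} include this assumption. Continuity is their Assumption~2, and the chain in question is the $\varphi$-component of their partial Gibbs sampler, which they assume to be irreducible. We do not need their remaining conditions: aperiodicity, local positivity of $q$, and the conditions on their adaptive Metropolis--Hastings sampler.

\begin{theorem}[SLLN]\label{thm}
Let Assumptions~\ref{a1} and~\ref{a3} hold, and let the auxiliary chain satisfy \eqref{eq:C}, as it does under Assumption~\ref{a2}. Then, for every bounded measurable $f$ on $\Theta\times\Phi$, the convergence \eqref{eq:lln} holds almost surely, and hence in probability.
\end{theorem}

\begin{proof}
Put
\[
f_n(\varphi)=\int_\Theta f(\theta,\varphi)p_n^{(\kappa)}(\theta|Y,\varphi)\,d\theta,
\qquad
\bar f(\varphi)=\int_\Theta f(\theta,\varphi)p^{(\kappa)}(\theta|Y,\varphi)\,d\theta .
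\]
Both are bounded by $\|f\|_\infty$. By \eqref{eq:hist} and \eqref{eq:C}, $f_n(\varphi)\to\bar f(\varphi)$ almost surely for each $\varphi$. By Fubini's theorem, almost surely this convergence holds for $\mu$-almost every $\varphi$, so bounded convergence gives
\begin{equation}\label{eq:L1}
\int_\Phi|f_n-\bar f|\,d\mu\xrightarrow{\text{a.s.}}0 .
\end{equation}

The probability of accepting a move from $\varphi$ is
\[
a(\varphi)=\int_\Phi\min\left\{q(\varphi'|\varphi),\ \frac{p(\varphi'|Z)q(\varphi|\varphi')}{p(\varphi|Z)}\right\}d\varphi' .
\]
This function is continuous. It has no zero, since an irreducible chain on $\Phi$ has no absorbing point. Hence $\inf_\Phi a>0$, and
\[
V_n=\frac{f(\theta_n,\varphi_n)-\bar f(\varphi_n)}{a(\varphi_n)}
\]
is bounded. Let $\mathcal F_n$ be generated by the main chain up to time $n$ and the auxiliary chain up to time $n+1$. A rejection leaves $V_n$ unchanged, and an acceptance draws a new $\theta$ from $p_{n+1}^{(\kappa)}$. Therefore
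\[
\E(V_{n+1}|\mathcal F_n)=(1-a(\varphi_n))V_n+e_n,
\qquad
e_n=\int_\Phi\alpha(\varphi|\varphi_n)q(\varphi|\varphi_n)\,
\frac{f_{n+1}(\varphi)-\bar f(\varphi)}{a(\varphi)}\,d\varphi .
\]
The drift of $V_n$ is thus $\bar f(\varphi_n)-f(\theta_n,\varphi_n)+e_n$. Since $\alpha$, $q$ and $1/a$ are bounded, \eqref{eq:L1} shows that $e_n\to0$ almost surely. Lemma~\ref{lem:mart} now gives
\[
\frac1N\sum_{n=1}^N\big(f(\theta_n,\varphi_n)-\bar f(\varphi_n)\big)\xrightarrow{\text{a.s.}}0 .
\]
Finally, the update of $\varphi$ involves neither $\theta$ nor the auxiliary chain, so $(\varphi_n)$ is the Markov chain of Assumption~\ref{a3}. By (F1), $N^{-1}\sum_{n=1}^N\bar f(\varphi_n)$ converges almost surely to $\int\bar f(\varphi)p(\varphi|Z)\,d\varphi=\int f\,dP_{cut}^{(\kappa)}$.
\end{proof}

The proof does not need $\theta_n$ to be drawn from a density, so it also applies without the histogram.

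\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a3}, the samples of the naive algorithm satisfy
\[
\frac1N\sum_{n=1}^Nf(\theta_n,\varphi_n)\xrightarrow{\text{a.s.}}
\int_{\Theta\times\Phi} f(\theta,\varphi)\,p_{cut}(\theta,\varphi)\,d\theta\,d\varphi
\]
for every bounded measurable $f$.
\end{corollary}

\begin{proof}
Define $f_n(\varphi)$ and $\bar f(\varphi)$ by integrating $f(\cdot,\varphi)$ against $P_n^*(\cdot|Y,\varphi)$ and $P(\cdot|Y,\varphi)$. Lemma~\ref{lem:cons} with $u=f(\cdot,\varphi)$ gives $f_n(\varphi)\to\bar f(\varphi)$ almost surely for each $\varphi$. The rest of the preceding proof is unchanged.
\end{proof}

\begin{remark}
If the support is instead taken to be closed, so that $p_{cut}$ may vanish on it, the passage from \eqref{eq:C} to \eqref{eq:lln} still holds under the local positivity assumed by \citet{LG}. Indeed, suppose that $q(\varphi'|\varphi)>\varepsilon$ whenever $|\varphi'-\varphi|\le\delta$. Then the probability of an accepted move from $\varphi$ into $\{p(\cdot|Z)>0\}$ is at least
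\[
\frac{\varepsilon}{\sup p(\cdot|Z)}\int_{|\varphi'-\varphi|\le\delta}p(\varphi'|Z)\,d\varphi' .
\]
This is bounded away from zero, as one sees by covering $\Phi$ with finitely many balls of radius $\delta/2$ centred in $\Phi$. So $\inf a>0$ again, and the chain almost surely enters and remains in $\{p(\cdot|Z)>0\}$, where (F1) applies.
\end{remark}

\section{Illustrative Examples}
\label{sec:ex}

These examples concern the condition on the auxiliary chain. They are not used in the proofs.

\subsection{The Usual Auxiliary Proposals}
\label{sec:usual}

Let $q_1$ be a Gaussian random walk, and let $q_2$ choose a uniform neighbour in a connected graph on the levels. From any state, one accepted $\theta$-move has a density on $\Theta$ that is bounded below. A further $m-1$ lazy steps reach level $1$ without changing $\theta$, with probability bounded below. So Assumption~\ref{a2} holds with $s=m$ and $\nu$ uniform on $\Theta\times\{1\}$.

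More generally, suppose that $q_1$ is continuous and $K_{w_0}$ is irreducible. Let $A_1$ and $A_2$ be the parts of $K_{w_0}$ that describe accepted $\theta$-moves and accepted level moves. The kernel $\sum_{j\ge0}4^{-j-1}A_2^jA_1(x,B)$ is continuous in $x$ for each Borel set $B$. It is dominated by $\sum_{j\ge0}2^{-j-1}L_{w_0}^{j+1}(x,B)$, and it has positive total mass by irreducibility. Thus $L_{w_0}$ is an irreducible aperiodic T-chain on a compact space, and such chains satisfy Doeblin's condition \citep[Theorems~16.2.5 and~16.0.2]{MT}.

\subsection{A Reducible Auxiliary Chain}

Let $\Theta=[0,1]\cup[2,3]$, $\Phi=[0,1]$ and $\kappa=0$, with $p_{cut}$ and $q$ uniform. Both comparison samplers of \citet{LG} then have everywhere positive densities of accepted moves, and all the listed hypotheses of their Theorem~2 hold. Let $q_1(\cdot|\theta)$ be uniform on the interval containing $\theta$, and take $\tilde\theta_0\in[0,1]$.

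The auxiliary chain never visits $[2,3]$, and every proposal of the main chain is accepted. By \eqref{eq:hist}, $\mathbb P(\theta_n\in[2,3])\le1/(n+1)$. The fraction of samples in $[2,3]$ therefore tends to $0$ in probability, although this set has target probability $1/2$. Some condition on the auxiliary chain must thus be part of any statement of \eqref{eq:lln}.

\section{Conclusion}

The law of large numbers for SACut rests on two features of the algorithm: $\varphi$ evolves on its own, and $\theta$ is redrawn whenever $\varphi$ moves. Together they give an explicit bounded process whose drift is the quantity to be averaged, up to a vanishing error. This yields almost sure convergence from pointwise consistency of the auxiliary estimate. Corollary~\ref{cor} shows that the histogram, and the bias it introduces, are not needed for a law of large numbers. Rounding may still be useful for reducing computation. We have not studied rates of convergence.

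\appendix
\section{Proofs of the Main Text}

\subsection{Proof of Lemma~\ref{lem:mart}}

Write $D_n=(V_{n+1}-V_n)-\Delta_n$, where $\Delta_n=V_{n+1}-\E(V_{n+1}|\mathcal F_n)$. The series $\sum\xi_n(V_{n+1}-V_n)$ converges by Dirichlet's test, since $V_n$ is bounded and $\xi_n\downarrow0$. The partial sums of $\sum\xi_n\Delta_n$ form a martingale that is bounded in $L^2$, since $\sum\xi_n^2<\infty$, so they converge almost surely. The second claim follows from Kronecker's lemma, because $\xi_n=n_0/n$ for large $n$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Let $v_n=w_n/\sum_iw_n^{(i)}$. By \eqref{eq:w}, $\prod_iw_n^{(i)}=1$, so it suffices to fix a level $k$ and show that $\inf_nv_n^{(k)}>0$ almost surely. Solving \eqref{eq:w} for $v_{n-1}$ and using Jensen's inequality gives
\begin{equation}\label{eq:logv}
\log\frac{v_n^{(k)}}{v_{n-1}^{(k)}}
=\xi_n\ind{I_n=k}+\log\sum_iv_n^{(i)}e^{-\xi_n\ind{I_n=i}}
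\ \ge\ \xi_n\big(\ind{I_n=k}-v_n^{(I_n)}\big).
\end{equation}
The equality shows that $\log v^{(k)}$ changes by at most $\xi_n$. As this holds for every level, $\|v_n-v_{n-1}\|_\infty\le\xi_n$. We will compare the right side of \eqref{eq:logv} with the drift of a bounded process.

Call distinct levels $i,j$ neighbours if $q_2(j|i)q_2(i|j)>0$. For normalized weights $v$, the probability of moving from $(\theta,i)$ to level $j\ne i$ is
\[
J_{ij}=(1-p_{mix})\min\left\{q_2(j|i),\ q_2(i|j)\frac{g_j(\theta)v^{(i)}}{g_i(\theta)v^{(j)}}\right\},
\]
which vanishes unless $i,j$ are neighbours. The neighbour graph is connected, since otherwise the measure $\nu$ of Assumption~\ref{a2} would be carried by two disjoint sets. Put $\ell_{ij}=\max(v^{(i)},v^{(j)})$. The ratios $g_j/g_i$ are bounded away from $0$ and $\infty$, and $\min(1,v^{(i)}/v^{(j)})=v^{(i)}/\ell_{ij}$. So there is $c\in(0,1]$, independent of $\theta$ and $v$, such that
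\begin{equation}\label{eq:J}
c\,v^{(i)}\le J_{ij}\ell_{ij}\le v^{(i)}/c\qquad\text{for all neighbours }i,j.
\end{equation}

Set $\eta=c^2/(2m)$ and $b=c\eta^m/2$, and define the discounted distance
\[
h_v(i)=\min\sum_{t=1}^r\eta^t\ell_{i_{t-1}i_t},
\]
where the minimum is over paths $k=i_0,\dots,i_r=i$ in the neighbour graph with no repeated vertex. In particular $h_v(k)=0$. Since $\eta\le1/2$, we have $0\le h_v\le1$ and $|h_v-h_{v'}|\le\|v-v'\|_\infty$.

Take a minimizing path to $i$, with $r<m$ edges. Every neighbour $j$ of $i$ satisfies $h_v(j)-h_v(i)\le\eta^{r+1}\ell_{ij}$: extend the path to $j$, or stop it at $j$ if it already passes there. If $i\ne k$, the preceding vertex $j=i_{r-1}$ satisfies $h_v(j)-h_v(i)\le-\eta^r\ell_{ij}$. By \eqref{eq:J} and $m\eta/c=c/2$,
\[
\sum_{j\ne i}J_{ij}\big(h_v(j)-h_v(i)\big)
\le\Big(\frac c2-c\,\ind{i\ne k}\Big)\eta^rv^{(i)}
\le v^{(k)}\ind{i=k}-b\,v^{(i)} .
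\]
In the filtration of the auxiliary chain, the drift of $V_n=h_{v_n}(I_n)$ therefore satisfies
\[
D_n\le v_n^{(k)}\ind{I_n=k}-b\,v_n^{(I_n)}+\xi_n ,
\]
where the last term accounts for the change from $v_n$ to $v_{n+1}$. Combining this with \eqref{eq:logv},
\begin{equation}\label{eq:restore}
\log\frac{v_n^{(k)}}{v_{n-1}^{(k)}}\ge\frac{\xi_nD_n-\xi_n^2}{b}
\qquad\text{whenever }v_n^{(k)}\le b .
\end{equation}
By Lemma~\ref{lem:mart}, the right side is the general term of an almost surely convergent series. Its sums over all intervals of indices are thus at least $-C$, for some finite random $C\ge0$. Given $N$, let $\tau$ be the last $n\le N$ with $v_n^{(k)}>b$, or $0$ if there is none. Summing \eqref{eq:restore} over $\tau<n\le N$ gives $v_N^{(k)}\ge e^{-C}\min(b,1/m)$. \qed

\subsection{Proof of Lemma~\ref{lem:cons}}

After subtracting a constant from $u$, we may assume that $\int u(\theta)g(\theta,\varphi)\,d\theta=0$. Fix an integer $M\ge1$, and let $E_M$ be the event that every $w_n$ lies in $\mathcal W=[1/M,M]^m$. By Lemma~\ref{lem:stab}, it suffices to prove almost sure convergence on $E_M$. For $w\in(0,\infty)^m$, define the uniformly bounded functions
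\[
G_w(\theta,i)=\min(w^{(i)},M)\,\rho_\varphi(\theta,i)\,u(\theta).
\]
Integrate $u$ against \eqref{eq:Pstar} at time $N$. On $E_M$, the denominator is at least $NM^{-1}\inf\rho_\varphi$, and the $n$th term of the numerator is $G_{w_n}(X_n)+O(\xi_n)$. It remains to show that $N^{-1}\sum_{n=1}^NG_{w_n}(X_n)\to0$ almost surely on $E_M$.

For every $w\in\mathcal W$ the weights cancel in $\pi_w(G_w)$, which is proportional to $\int u(\theta)g(\theta,\varphi)\,d\theta=0$. Moreover, each acceptance probability of $K_w$ is at least $M^{-2}$ times that of $K_{w_0}$, and $L_w$ stays put with probability at least $1/2$. Hence $L_w\ge L_{w_0}/(2M^2)$, and $L_w^s(x,\cdot)\ge\beta(2M^2)^{-s}\nu$. By (F2),
\[
\varepsilon_t:=\sup_{w\in\mathcal W}\|L_w^tG_w\|_\infty\longrightarrow0\qquad\text{as }t\to\infty .
\]

Fix $t$ and let $H_w=\sum_{j=0}^{t-1}L_w^jG_w$, so that $K_wH_w-H_w=2(L_w^tG_w-G_w)$. The functions $G_w$ and the acceptance probabilities of $K_w$ are bounded and Lipschitz in $\log w\in\mathbb R^m$, uniformly in the states. The same is then true of $H_w$. Thus $V_n=H_{w_n}(X_n)$ is bounded, and its drift in the filtration of the auxiliary chain is
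\[
D_n=2\big(L_{w_n}^tG_{w_n}-G_{w_n}\big)(X_n)+O(\xi_n).
\]
By Lemma~\ref{lem:mart}, almost surely on $E_M$,
\[
\limsup_{N\to\infty}\Big|\frac1N\sum_{n=1}^NG_{w_n}(X_n)\Big|\le\varepsilon_t .
\]
Letting $t\to\infty$ completes the proof. \qed

\end{document}
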